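\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[english]{babel}
\usepackage{times}
\usepackage[T1]{fontenc}

\newtheorem{thm}{\bf{Theorem}}[section]
\newtheorem{lem}[thm]{\bf{Lemma}}
\newtheorem{df}[thm]{\bf{Definition}}
\newtheorem{cor}[thm]{\bf{Corollary}}
\newtheorem{rem}[thm]{\bf{Remark}}
\newtheorem{prop}[thm]{\bf{Proposition}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\con}{\operatorname{con}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\begin{document}
\title{A Kolmogorov--Nagumo Theorem for Averages of Nonconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all ways of averaging functions on $\R^n$, $n\geq2$, that are associative, monotone, epi-continuous and commute with translations of graphs. The functions may come from any translation-invariant class of proper, lsc functions that contains the convex ones. We prove that a single quadratic form must make every function in the class convex, and that the average must be an arithmetic or exponential mean of the corresponding Moreau envelopes. The arithmetic case is the NC-proximal average without its smoothing term. Thus the Moreau envelope and the weak convexity hypothesis in the theory of that average are both forced. As a consequence, every such average has discontinuous minimizers as soon as it accepts one nonconvex function that is bounded below.
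\end{abstract}

\section{Introduction}\label{intro}
The \emph{proximal average} was put forward by Bauschke, Lucet and Trienis \cite{howto} as a continuous deformation between two convex functions whose domains need not meet. Its theory for finitely many functions is developed in \cite{proxbas}, and Goebel, Hare and Wang \cite{optval} showed that, under mild hypotheses, its minimizers move continuously with the weights.

Several authors have looked for a nonconvex counterpart. Hare \cite{proxave} introduced the \emph{NC-proximal average} of two prox-bounded functions, and Hare and Planiden \cite{multi} defined it for $m$ functions by
$$PA_{r,\delta}(\cdot,\lambda):=-e_{r+\delta(\lambda)}\Big(-\sum_{i=1}^m\lambda_ie_rf_i\Big),\qquad e_rf(y):=\inf_x\Big\{f(x)+\frac r2|x-y|^2\Big\}.$$
Here $\lambda$ lies in the unit simplex $\Lambda$, and $\delta\geq0$ vanishes exactly at its vertices. Chen, Wang and Planiden \cite{cwp} studied the two-function formula with $\delta\equiv0$; see also \cite{yu}. These constructions share two limitations. They return $f_i$ at the $i^{th}$ vertex only if $f_i+\frac r2|\cdot|^2$ is convex, and their minimizers can jump \cite[Sec 5]{multi}. It is natural to ask whether a different construction, perhaps unrelated to Moreau envelopes, would do better. We answer this question by finding all constructions that have the basic properties of a mean.

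Call a set $\F$ of proper, lsc functions $\R^n\to\R\cup\{\infty\}$ \emph{admissible} if it contains all proper, lsc, convex functions and is closed under the \emph{shifts}
$$\tau_wf:=f(\cdot-a)+c,\qquad w=(a,c)\in\R^n\times\R.$$
We regard a weighted family of functions as a finitely supported probability measure $\sum_i\lambda_i[f_i]$ on $\F$, where $[f]$ is the unit mass at $f$.

\begin{df}\label{def}
Let $M$ assign a member of an admissible class $\F$ to each finitely supported probability measure on $\F$, and write $f\oplus_tg:=M((1-t)[f]+t[g])$. We call $M$ an \emph{average} if it has the following properties.
\begin{enumerate}
\item[(A1)] Associativity: $M([f])=f$ and $M(\sum_i\lambda_i\mu_i)=M(\sum_i\lambda_i[M(\mu_i)])$.
\item[(A2)] Monotonicity: if $f_i\leq g_i$ for all $i$, then $M(\sum_i\lambda_i[f_i])\leq M(\sum_i\lambda_i[g_i])$.
\item[(A3)] Continuity: $(f,g,t)\mapsto f\oplus_tg$ is continuous on $\F\times\F\times[0,1]$ with respect to epi-convergence.
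\item[(A4)] Shift invariance: $M(\sum_i\lambda_i[\tau_wf_i])=\tau_wM(\sum_i\lambda_i[f_i])$.
\end{enumerate}
\end{df}

Axiom (A1) says that multiple functions may be averaged in groups. For real numbers in place of functions, and with strict monotonicity, these are the axioms of Kolmogorov, Nagumo and de Finetti \cite{kolm,nagumo,definetti}. In that setting the solutions are the arithmetic and exponential means $\psi_\beta^{-1}(\sum_i\lambda_i\psi_\beta(c_i))$, where
$$\psi_0(c):=c,\qquad\psi_\beta(c):=\frac{1-\exp(-\beta c)}{\beta}\quad(\beta\neq0).$$

For a symmetric positive definite matrix $R$, put $q_R(x):=\frac12\langle Rx,x\rangle$ and $e_Rf(y):=\inf_x\{f(x)+q_R(x-y)\}$. Let $\F_R$ be the set of proper, lsc functions $f$ such that $f+q_R$ is convex and \emph{coercive}, meaning $(f+q_R)(x)/|x|\to\infty$ as $|x|\to\infty$. For $\beta\geq0$ define
\begin{equation}\label{eq:DEF}
M_{R,\beta}\Big(\sum_{i=1}^m\lambda_i[f_i]\Big):=-e_R\Big(-\psi_\beta^{-1}\Big(\sum_{i=1}^m\lambda_i\psi_\beta(e_Rf_i)\Big)\Big).
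\end{equation}
Our main result, Theorem \ref{main}, states that \emph{for $n\geq2$, every average is the restriction of exactly one $M_{R,\beta}$, and its class is contained in $\F_R$}. The axioms mention no quadratic form, no envelope and no bound on nonconvexity, and they involve no symmetry other than shifts. For $n=1$ we obtain the result only under the further assumption that $M$ commutes with the addition of linear functions.

\begin{rem}
The average $M_{rI,0}$ is $PA_{r,\delta}$ with $\delta\equiv0$. If $\delta(\lambda)>0$, then $PA_{r,\delta}(\cdot,\lambda)$ is a Moreau envelope of the function given by $M_{rI,0}$ \cite[Ex 1.46]{rockwets}, so the two have the same minimizers. The averages with $\beta>0$ do not preserve convexity, so they cannot appear in a theory confined to convex functions.
\end{rem}

The closest results we know of are the characterizations of additions of convex sets by Gardner, Hug and Weil \cite{ghw} and by Milman and Rotem \cite{mr}, and of ordinary and $L_p$ addition of functions by Gardner and Kiderlen \cite{gk}. There the class of objects is fixed in advance, whereas here it is one of the unknowns. Our proof borrows the idea of cancellation followed by a linear embedding from Stone \cite{stone} and R{\aa}dstr\"om \cite{radstrom}. The use of point indicators together with the fundamental theorem of affine or projective geometry goes back to Artstein-Avidan and Milman \cite{am}; see also \cite{afm}.

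Section \ref{prelim} checks that $M_{R,\beta}$ is an average and draws the first consequences of the axioms. Section \ref{potential} shows that averages of point indicators are governed by a scalar potential, and Section \ref{rigid} shows that the level sets of this potential are paraboloids. Section \ref{class} passes from points to all functions. Section \ref{example} gives an example and settles the question about minimizers.

\section{Preliminaries}\label{prelim}
We write $\iota_C$ for the indicator function of $C$ and $f^*$ for the Fenchel conjugate of $f$. For $z=(x,c)\in\R^n\times\R$, the \emph{point function} $j_z$ is $\iota_{\{x\}}+c$. Thus $f\leq j_z$ if and only if $z\in\epi f$. Points named $z_i$ always have coordinates $(x_i,c_i)$.

\begin{prop}\label{model}
The map $f\mapsto q_R-e_Rf$ is a bijection from $\F_R$ onto the finite convex functions. For $f,g\in\F_R$ we have $f=-e_R(-e_Rf)$, and $f\leq g$ if and only if $e_Rf\leq e_Rg$. Epi-convergence in $\F_R$ is equivalent to pointwise convergence of the envelopes. The class $\F_R$ is admissible, and $M_{R,\beta}$ is an average on it for every $\beta\geq0$.
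\end{prop}
\textbf{Proof:} We have $(q_R-e_Rf)(y)=(f+q_R)^*(Ry)$. Conjugation is an order-reversing involution that pairs the coercive, proper, lsc, convex functions with the finite convex ones \cite[Thms 11.1, 11.8]{rockwets}. It preserves epi-convergence \cite[Thm 11.34]{rockwets}, which for finite convex functions is pointwise convergence \cite[Thm 7.17]{rockwets}. This proves the first three sentences, and admissibility is clear.

Let $H=\psi_\beta^{-1}(\sum_i\lambda_i\psi_\beta(e_Rf_i))$ and $F_i=q_R-e_Rf_i$. Then $q_R-H$ equals $\sum_i\lambda_iF_i$ if $\beta=0$, and $\beta^{-1}\log\sum_i\lambda_i\exp(\beta F_i)$ if $\beta>0$. Both are finite and convex. Hence (\ref{eq:DEF}) is the unique member of $\F_R$ with envelope $H$. As $e_R$ commutes with shifts, (A1)--(A4) follow from the same properties of the scalar mean.\qed\medskip

From now on, $M$ is an arbitrary average on an admissible class $\F$. All measures are finitely supported. For a nonzero, nonnegative measure $\mu$, we write $M(\mu)$ for the average of its normalization.

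\begin{lem}\textbf{[Cancellation]}\label{cancel}
Let $\mu,\nu,\rho$ be nonnegative measures on $\F$, with $\mu$ and $\nu$ of equal positive mass. Then $M(\mu)\leq M(\nu)$ if and only if $M(\mu+\rho)\leq M(\nu+\rho)$.
\end{lem}
\textbf{Proof:} The forward implication follows from (A1) and (A2). If $M(\mu+\rho)\leq M(\nu+\rho)$, then $N$ applications of the forward implication give
$$M(N\mu+\rho)\leq M((N-1)\mu+\nu+\rho)\leq\cdots\leq M(N\nu+\rho).$$
By (A1) and (A3), the two ends epi-converge to $M(\mu)$ and $M(\nu)$ as $N\to\infty$. Epi-limits preserve order.\qed

\begin{lem}\label{scalar}
There is a unique $\beta\in\R$ such that $j_{(x,c)}\oplus_tj_{(x,c')}=j_{(x,\mm_t(c,c'))}$ for all $x,c,c',t$, where
$$\mm_t(c,c'):=\psi_\beta^{-1}\big((1-t)\psi_\beta(c)+t\psi_\beta(c')\big).$$
The average $c\oplus_tc'$ of two constant functions is a constant $\mm'_t(c,c')$. It is continuous in $t$, and strictly increasing in $t$ if $c<c'$.
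\end{lem}
\textbf{Proof:} By (A1) and (A2), $j_{(x,c)}\oplus_tj_{(x,c')}$ lies between its two arguments. So it is a point function at $x$, and by (A4) its height $\mm_t(c,c')$ does not depend on $x$. By (A4), an average of constants is constant. Both $\mm_t$ and $\mm'_t$ are continuous in $t$ by (A3). If $c<c'$, they are nondecreasing in $t$ by (A2), and equality at two values of $t$ would give $c'\leq c$ by cancellation.

The rest is the classical argument. For $K\geq1$, (A1) shows that the inverse $\psi$ of $t\mapsto\mm_t(-K,K)$ satisfies $\psi(\mm_t(c,c'))=(1-t)\psi(c)+t\psi(c')$ on $[-K,K]$. Any other solution of this equation on $[-K,K]$ is an affine function of $\psi$. After normalization, these solutions therefore fit together into a continuous, strictly increasing solution $\psi$ on $\R$. By (A4), $\psi(\cdot+s)$ is also a solution, so $\psi(c+s)=a(s)\psi(c)+b(s)$ for some functions $a,b$. It follows that $\psi$ is an affine function of exactly one $\psi_\beta$ (see \cite{nagumo}, or \cite[Thm 84]{hlp} after an exponential substitution).\qed\medskip

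We keep this $\beta$ and write $\psi=\psi_\beta$. Comparing $f$ with $j_{(x,f(x))}$ for each $x\in\dom f$ gives
\begin{equation}\label{eq:shift}
(f+c)\oplus_t(f+c')\leq f+\mm_t(c,c')\qquad\mbox{for all }f\in\F.
\end{equation}
The next lemma is the source of the positive definiteness of $R$.

\begin{lem}\label{chord}
Let $x_0\neq x_1$, $t\in(0,1)$ and $g=j_{z_0}\oplus_tj_{z_1}$. Then $\dom g\subset[x_0,x_1]$, and every point of $\epi g$ lies strictly above the segment $[z_0,z_1]$.
\end{lem}
\textbf{Proof:} The convex function whose graph is $[z_0,z_1]$ minorizes $j_{z_0}$ and $j_{z_1}$, so it minorizes $g$. It remains to show that $\epi g$ misses the segment. Suppose it does not. After a shift we may assume that $0\in[z_0,z_1]$ and $g\leq j_0$. Write $z_i=s_i\zeta$ with $\zeta=(d,\gamma)$, $d\neq0$, choosing the length and sign of $\zeta$ so that $|s_i|\leq1$ and $(1-t)s_0+ts_1\geq0$.

Consider the random walk on $\R$ that starts at $0$ and takes steps $s_0,s_1$ with probabilities $1-t,t$. Its steps are nonconstant with nonnegative mean, so it is almost surely unbounded above, and hence enters $[1,2]$. Stop it there, and let $X_N$ be its position at time $N$. Let $\mu_N$ be the law of $j_{X_N\zeta}$. Since $j_{z+z_0}\oplus_tj_{z+z_1}\leq j_z$ for every $z$, induction gives $M(\mu_N)\leq j_0$.

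Take a linear function $\ell$ with $\ell(d)=\gamma$, and let $h=\ell+\iota_{[d,2d]}$. Every $j_{X_N\zeta}$ majorizes $\ell$, and it majorizes $h$ if the walk has stopped. Thus $h\oplus_{t_N}\ell\leq j_0$, where $t_N\to0$ is the probability of not having stopped. By (A3), $h(0)\leq0$. But $h(0)=\infty$.\qed

\section{Potentials}\label{potential}
In this section we build, from the axioms alone, a function that will turn out to be a multiple of $\psi(c+q_R(x))$. Fix a closed ball $B$ centered at the origin, with nonempty interior $U$.

\begin{prop}\label{pot}
There exist $\omega\in[1,\infty]$ and an lsc function $\Phi:B\times\R\to\R\cup\{\infty\}$, nondecreasing in its second variable, with the following properties.
\begin{enumerate}
\item[(i)] $\Phi(0,0)=0$. For every $x\in B$, $\Phi(x,c)>0$ when $c>0$, and $\sup_c\Phi(x,c)=\omega$.
\item[(ii)] Let $z_0,z_1\in U\times\R$, $t\in(0,1)$ and $\sigma=(1-t)\Phi(z_0)+t\Phi(z_1)$. Then $\Phi\geq\sigma$ on $\epi(j_{z_0}\oplus_tj_{z_1})$. If $\sigma<\omega$, equality holds at some point of this epigraph.
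\end{enumerate}
\end{prop}
\textbf{Proof:} Let $\B$ consist of the members of $\F$ that are bounded on $B$ and infinite outside $B$. By (A2), $\B$ is closed under $M$. Let $\mathcal H$ consist of the members of $\B$ that are continuous on $B$. It contains
$$b_c:=\iota_B+c\qquad\mbox{and}\qquad h_{z,L}:=\iota_B+c+L|\cdot-x|,\quad z=(x,c),\ L\geq0.$$

\emph{Step 1: a compact convex set of functionals.} Let $V$ be the vector space of signed measures on $\B$ with total mass zero. Let $P\subset V$ consist of the differences $\mu-\nu$ of nonnegative measures of equal positive mass with $M(\mu)\geq M(\nu)$. By Lemma \ref{cancel}, this inequality does not depend on how the difference is represented. By (A1) and (A2), $P$ is a convex cone. Put $v_0=[b_1]-[b_0]\in P$.

Given $K\geq1$, choose $t\in(0,1)$ so small that $\mm_t(0,K)\leq1$ and $\mm'_t(1,-K)\geq0$. Then $b_0\oplus_tb_K\leq b_1$ by (\ref{eq:shift}), and $b_1\oplus_tb_{-K}\geq b_0$ by comparison with constants. Hence $v_0\pm t([f]-[b_0])\in P$ whenever $f\in\B$ and $|f|\leq K$ on $B$. The vectors $[f]-[b_0]$ span $V$. So for each $v\in V$ we have $v_0\pm\epsilon v\in P$ for all small $\epsilon>0$; that is, $v_0$ is an internal point of $P$.

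Let $S$ be the set of linear functionals $\varphi$ on $V$ with $\varphi\geq0$ on $P$ and $\varphi(v_0)=1$. It is convex and, by Tychonoff's theorem, compact for pointwise convergence. Write $\varphi(f)$ for $\varphi([f]-[b_0])$. Each $\varphi\in S$ is monotone on $\B$. Since $\pm(\mu-[M(\mu)])\in P$ for every probability measure $\mu$ on $\B$, we also have $\varphi(M(\sum_i\lambda_i[f_i]))=\sum_i\lambda_i\varphi(f_i)$.

We shall use the following separation property.
\begin{quote}
(S) If $f\in\B$, $x\in B$ and $c<f(x)$, then some $\varphi\in S$ satisfies $\varphi(h)\leq\varphi(f)$ for all $h\in\B$ with $h(x)\leq c$.
\end{quote}
To see this, let $D$ be the set of probability measures carried by such functions $h$. Each $\mu\in D$ has $M(\mu)\leq j_{(x,c)}$, so the convex set $D-[f]$ misses $P$. Since $P$ has an internal point, there is a nonzero linear functional that is nonpositive on $D-[f]$ and nonnegative on $P$. It is positive at $v_0$, and we normalize it.

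\emph{Step 2: extreme functionals touch every function.} Say that $\varphi\in S$ \emph{touches} $f\in\B$ at $x\in B$ if
$$\varphi(h)\leq\varphi(f)\quad\mbox{for all }h\in\mathcal H\mbox{ with }h(x)<f(x).$$
Since $f$ is lsc, the set of such pairs $(\varphi,x)$ is closed in $S\times B$. So the set $S_f$ of functionals touching $f$ somewhere is compact. We claim that for each $v\in V$ with $-v\notin P$, some $\varphi\in S_f$ has $\varphi(v)\geq0$.

After scaling, $v=\mu-\nu$ with $\mu,\nu$ probability measures. Put $g=M(\mu)$ and $g'=M(\nu)$, so that $g\not\leq g'$. By cancellation, for each $t\in(0,1)$ there is $x_t\in B$ with
$$c_t:=(f\oplus_tg')(x_t)<(f\oplus_tg)(x_t).$$
By (S), there is $\varphi_t\in S$ such that
\begin{equation}\label{eq:sep}
\varphi_t(h)\leq(1-t)\varphi_t(f)+t\varphi_t(g)\quad\mbox{whenever }h\in\B,\ h(x_t)\leq c_t.
\end{equation}
The choice $h=f\oplus_tg'$ gives $\varphi_t(v)\geq0$. Take a sequence $t\to0$ along which $x_t$ converges to some $x$, and let $\varphi$ be a cluster point of the $\varphi_t$ along this sequence. Then $\varphi(v)\geq0$. By (A3), $\liminf c_t\geq f(x)$. So any $h\in\mathcal H$ with $h(x)<f(x)$ eventually has $h(x_t)\leq c_t$, and (\ref{eq:sep}) yields $\varphi(h)\leq\varphi(f)$. This proves the claim.

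It follows that $S$ is the closed convex hull of $S_f$. Otherwise, separation gives $\varphi_0\in S$ and $v\in V$ with $\varphi_0(v)>\sup_{\varphi\in S_f}\varphi(v)$. Subtracting a multiple of $v_0$ from $v$, we make the left side positive and the right side negative, contrary to the claim. Milman's theorem \cite[Thm 3.25]{rudin} says that if a compact set has a compact closed convex hull, then it contains the extreme points of that hull. Hence every extreme point of $S$ touches every $f\in\B$.

\emph{Step 3: definition of $\Phi$.} All $\varphi\in S$ have $\varphi(h_{0,L})\geq0$, so
$$S':=\{\varphi\in S:\varphi(h_{0,L})=0\mbox{ for all }L\}$$
is a closed face of $S$. For $t\in(0,1)$ we have $(b_0\oplus_tb_1)(0)\geq\mm'_t(0,1)>0$. So (S) gives $\varphi_t\in S$ with $\varphi_t(h_{0,L})\leq t$ for all $L$, and any cluster point as $t\to0$ lies in $S'$. By the Krein--Milman theorem, $S'$ has an extreme point $\varphi$, which is also extreme in $S$. Define
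$$\Phi(x,c):=\sup\{\varphi(h):h\in\mathcal H,\ h(x)<c\},\qquad\omega:=\sup_c\varphi(b_c).$$
This function is lsc and nondecreasing in $c$. Moreover,
\begin{equation}\label{eq:cones}
\Phi(z)=\sup_L\varphi(h_{z,L}).
\end{equation}
Indeed, each $h$ in the definition of $\Phi(z)$ lies below $h_{z,L}$ for large $L$. Conversely, for $h=h_{z,L}$ and $t<1$ we have $\mm_t(-1,0)<0$, so (\ref{eq:shift}) gives
$$\Phi(z)\geq\varphi(h+\mm_t(-1,0))\geq(1-t)\varphi(h-1)+t\varphi(h),$$
and we let $t\to1$. Thus $\Phi(0,0)=0$ and $\varphi(b_c)\leq\Phi(x,c)\leq\omega$. If $c>0$, choose $t>0$ with $\mm_t(0,1)\leq c$; then $\varphi(b_c)\geq\varphi(b_0\oplus_tb_1)=t$. This proves (i).

\emph{Step 4: proof of (ii).} Let $g=j_{z_0}\oplus_tj_{z_1}$ and $f_L=h_{z_0,L}\oplus_th_{z_1,L}$. As $L\to\infty$, $f_L$ epi-converges to $g$ by (A3), and $\varphi(f_L)$ increases to $\sigma$ by (\ref{eq:cones}).

Let $z=(x,c)\in\epi g$. For all small $a$ we have $h_{z_i,L}\leq\tau_{(a,L|a|)}j_{z_i}$, and therefore $f_L(x+a)\leq c+L|a|$. Since $f_L$ is bounded on $B$, it follows that $f_L\leq h_{z,L'}$ for some $L'$. Hence $\varphi(f_L)\leq\Phi(z)$, and so $\sigma\leq\Phi(z)$.

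Now let $\sigma<\omega$. By Step 2, $\varphi$ touches $f_L$ at some $y_L\in B$. With $\gamma_L=f_L(y_L)$, this gives $\varphi(b_{\gamma_L})\leq\Phi(y_L,\gamma_L)\leq\sigma<\omega$. So the $\gamma_L$ are bounded above, and they are bounded below by $\min\{c_0,c_1\}$. A cluster point $z$ of $(y_L,\gamma_L)$ lies in $\epi g$, and $\Phi(z)\leq\sigma$ by lower semicontinuity.\qed

\section{Rigidity}\label{rigid}
We now identify $\Phi$. The dimension enters only through Lemma \ref{quad}, which uses the following local form of the fundamental theorem of projective geometry (see also \cite{shiffman}).

\begin{thm}\cite[Thm 2.17]{afm}\label{proj}
Let $n\geq2$ and let $C\subset\R^n$ be convex with nonempty interior. If $T:C\to\R^n$ is injective and maps segments onto segments, then $T$ is fractional linear, that is, an affine map divided by a nonvanishing affine function.
\end{thm}

\begin{lem}\label{quad}
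Let $n\geq2$, let $C\subset\R^n$ be nonempty, open and convex, and let $k:C\to\R$ be strictly convex. Suppose that $k$ is differentiable on a set $G$ of full measure in $C$, and that
\begin{equation}\label{eq:seg}
[\nabla k(x_0),\nabla k(x_1)]\subset\partial k([x_0,x_1])\qquad\mbox{for all }x_0,x_1\in G.
\end{equation}
Then $k$ is a quadratic polynomial.
\end{lem}
\textbf{Proof:} Call $\xi$ a \emph{limiting gradient} at $x\in C$ if it is a limit of gradients at points of $G$ tending to $x$. The convex hull of these vectors is $\partial k(x)$ \cite[Thm 2.5.1]{clarke}. Let $\xi_0,\xi_1$ be limiting gradients at $x_0\neq x_1$. Since $\partial k$ has closed graph, $[\xi_0,\xi_1]\subset\partial k([x_0,x_1])$.

We claim that if $k$ is differentiable at a point $x$ strictly between $x_0$ and $x_1$, then $\nabla k(x)$ is strictly between $\xi_0$ and $\xi_1$. With $d=x_1-x_0$, strict convexity gives $\langle\xi_0,d\rangle<\langle\nabla k(x),d\rangle<\langle\xi_1,d\rangle$. Choose $\xi\in[\xi_0,\xi_1]$ with $\langle\xi,d\rangle=\langle\nabla k(x),d\rangle$. Then $\xi\in\partial k(x')$ for some $x'\in[x_0,x_1]$, and strict monotonicity of $\partial k$ forces $x'=x$. This proves the claim.

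Suppose there are two limiting gradients $\xi_0\neq\xi_0'$ at $x_0$. For almost every $x_1\in C$, both $x_1$ and $x=(x_0+x_1)/2$ lie in $G$. By the claim, the line through the distinct points $\nabla k(x)$ and $\nabla k(x_1)$ contains $\xi_0$ and $\xi_0'$. Thus almost all gradients of $k$, and hence all subgradients, lie on one line. Then $k$ is affine in any direction orthogonal to that line, contrary to strict convexity.

So $k$ is differentiable everywhere, and $\nabla k$ is continuous and injective. By the claim and continuity, it maps segments onto segments. Fix $\bar x\in C$. By Theorem \ref{proj},
$$\nabla k(\bar x+y)-\nabla k(\bar x)=\frac{Ay}{1+\langle a,y\rangle}$$
for some vector $a$ and invertible matrix $A$. The Jacobian of this map is symmetric. This shows first that $A$ is symmetric, and then that $(Ay)a^\top$ is symmetric for all small $y$. If $a\neq0$, every $Ay$ is therefore parallel to $a$, which is impossible for $n\geq2$. So $\nabla k$ is affine.\qed\medskip

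In the rest of the paper we assume the following.
\begin{quote}
(H) Either $n\geq2$, or $n=1$, $\F$ is closed under adding linear functions $\ell$, and $(f+\ell)\oplus_t(g+\ell)=(f\oplus_tg)+\ell$.
\end{quote}

\begin{prop}\label{parab}
There are $\kappa>0$ and a symmetric positive definite matrix $R$ such that $\Phi(x,c)=\kappa\,\psi(c+q_R(x))$ on $U\times\R$.
\end{prop}
\textbf{Proof:} Proposition \ref{pot}(ii) with $x_0=x_1=x\in U$, together with $\Phi\leq\omega$, gives
$$\Phi(x,\mm_t(c,c'))=(1-t)\Phi(x,c)+t\Phi(x,c'),\qquad t\in(0,1).$$
So $\Phi(x,\cdot)$ is either identically infinite or an affine function of $\psi$. In view of (i), either $\Phi(x,\cdot)\equiv\omega$, or
\begin{equation}\label{eq:up}
\Phi(x,c)=u(x)+p(x)\psi(c),\qquad p(x)>0.
\end{equation}
In the second case the range of $\Phi(x,\cdot)$ is an open interval with upper end $\omega$.

For real $s<\omega$, let $C_s$ be the set of $x\in U$ for which $\Phi(x,\cdot)$ takes the value $s$. Define $k_s$ on $C_s$ by $\Phi(x,-k_s(x))=s$, and put $k_s=\infty$ on $U\setminus C_s$. Then $\Phi(x,c)\leq s$ if and only if $c\leq-k_s(x)$, so $k_s$ is lsc on $U$. In Steps 1--3, fix $s$ with $C_s\neq\emptyset$, and write $C=C_s$ and $k=k_s$.

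\emph{Step 1: $C$ is convex and $k$ is strictly convex.} Let $x_0\neq x_1$ lie in $C$, let $z_i=(x_i,-k(x_i))$, and let $t\in(0,1)$. By (ii), $\epi(j_{z_0}\oplus_tj_{z_1})$ contains a point $z^*=(x^*,-k(x^*))$. By (A4) and (ii),
\begin{equation}\label{eq:move}
\Phi(z^*+w)\geq(1-t)\Phi(z_0+w)+t\Phi(z_1+w)
\end{equation}
whenever $z_0+w,z_1+w\in U\times\R$, with equality at $w=0$.

By Lemma \ref{chord}, $x^*$ is strictly between $x_0$ and $x_1$, and $k(x^*)<\ell(x^*)$, where $\ell$ is the affine interpolant of $k$ at $x_0,x_1$. The set $\{x\in[x_0,x_1]:k(x)\leq\ell(x)\}$ is closed and contains $x_0,x_1$. It has no complementary interval, as we see by applying the same conclusion to the endpoints of such an interval. So $C$ and $k$ are convex, and $k$ is affine on no segment.

\emph{Step 2: $C$ is open.} Let $\bar x\in C$, and choose $\bar z=(\bar x,\bar c)$ with $\epsilon:=s-\Phi(\bar z)>0$. Suppose that $\bar z\in\epi(j_{z_0}\oplus_{1/2}j_{z_1})$, where $z_0,z_1$ are any points sufficiently close to $\bar z$. Then $\Phi(z_0)+\Phi(z_1)\leq2\Phi(\bar z)$, while $\Phi(z_i)>\Phi(\bar z)-\epsilon$ by lower semicontinuity. Hence $\Phi(z_i)<s$, and so $x_0,x_1\in C$. We use this observation twice.

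Let $d_N\to0$. By (A3), there are $w_N\in\epi(j_0\oplus_{1/2}j_{(d_N,0)})$ with $w_N\to0$. Shifting $w_N$ to $\bar z$ shows that $d_N\in C-C$ for large $N$. So the convex set $C$ has an interior point $x_0$, and $k$ is continuous there.

Now take $x_1=x_0+d$ with $d\neq0$ small, and take $t=\frac12$ in Step 1. The diameter of $\{z_0,z_1,z^*\}$ tends to zero with $d$. Shifting $z^*$ to $\bar z$ shows that $\bar x$ lies strictly inside a segment of $C$ parallel to $d$. The direction of $d$ is arbitrary, so $\bar x$ is an interior point of $C$.

\emph{Step 3: $k$ is quadratic and $C=U$.} Choose $s'\in(s,\omega)$. Then $C\subset C_{s'}$, and $k_{s'}$ is convex by Step 1. Let $G$ be the set of points of $C$ at which both $k_s$ and $k_{s'}$ are differentiable; it has full measure in $C$. Solving the equations $u+p\,\psi(-k_s)=s$ and $u+p\,\psi(-k_{s'})=s'$ shows that $u$ and $p$ are differentiable on $G$. So $\Phi$ is differentiable on $G\times\R$, and
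$$\nabla\Phi(x,-k(x))=\rho(x)\,(\nabla k(x),1)\quad\mbox{with }\rho(x)>0,\qquad x\in G.$$
Let $x_0\neq x_1$ lie in $G$ and let $\theta\in(0,1)$. Choose $t\in(0,1)$ so that $(1-t)\rho(x_0)$ and $t\rho(x_1)$ are proportional to $1-\theta$ and $\theta$, and take $z^*$ from Step 1. For $x\in C$ put $w=(x,-k(x))-z^*$. By convexity, $\Phi(z^*+\eta w)\leq s$ for $\eta\in[0,1]$. So the right side of (\ref{eq:move}) has nonpositive derivative at $0$ in the direction $w$. This says that $k(x)\geq k(x^*)+\langle\xi_\theta,x-x^*\rangle$, where $\xi_\theta=(1-\theta)\nabla k(x_0)+\theta\nabla k(x_1)$. Thus $\xi_\theta\in\partial k(x^*)$, which proves (\ref{eq:seg}). If $n\geq2$, Lemma \ref{quad} shows that $k$ is quadratic on $C$.

If $n=1$, add $b(\cdot-x^*)$ to $j_{z_0}$ and $j_{z_1}$, where $b\in\R$. By (H) and (A4), $z^*$ remains in the epigraph of their average, so
$$s\geq(1-t)\Phi(x_0,c_0+b(x_0-x^*))+t\Phi(x_1,c_1+b(x_1-x^*)),$$
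with equality at $b=0$. Differentiating gives $x^*=(1-\theta)x_0+\theta x_1$. So $\partial k$ has an affine selection between any two points of $G$, and again $k$ is quadratic on $C$.

Since $k$ is lsc on $U$ and agrees with a polynomial on $C$, it is finite at every limit point of $C$ in $U$. So $C$ is both open and closed in $U$, and $C=U$.

\emph{Step 4: the form of $\Phi$.} Now let $k=k_0$. By (i), $k\geq0=k(0)$. By Steps 1 and 3, $k=q_R$ on $U$ with $R$ positive definite. Step 3 also shows that (\ref{eq:up}) holds throughout $U$, and that the range of $\Phi(x,\cdot)$ does not depend on $x\in U$.

If $\beta\neq0$, this range is a half-line with endpoint $\alpha=u(x)+p(x)/\beta$, which is therefore constant. From $\Phi(x,-k(x))=0$ we get $\Phi(x,c)=\alpha\beta\,\psi(c+k(x))$, and $\alpha\beta=p(0)>0$.

If $\beta=0$, then $\Phi(x,c)=p(x)(c+k(x))$, and we must show that $p$ is constant. Since $k_s=k-s/p$ is convex for every real $s$, the function $\ell=1/p$ is affine. Suppose that $\ell(x_0)\neq\ell(x_1)$. In (\ref{eq:move}) take $w=(a,c)$ with $a$ small, and let $c\to\pm\infty$. This gives $p(x^*+a)=(1-t)p(x_0+a)+tp(x_1+a)$, so
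$$\frac1{\ell(x^*)+\eta}=\frac{1-t}{\ell(x_0)+\eta}+\frac t{\ell(x_1)+\eta}$$
for all small $\eta$. As rational functions of $\eta$, the left side has one pole and the right side has two, a contradiction.\qed\medskip

We can now remove the dependence on the ball $B$.

\begin{prop}\label{points}
We have $\beta\geq0$, and there is a symmetric positive definite $R$ such that, for all $z_0,z_1$ and $t\in(0,1)$, the function $g=j_{z_0}\oplus_tj_{z_1}$ satisfies
\begin{equation}\label{eq:two}
e_Rg(y)=\mm_t\big(c_0+q_R(x_0-y),\,c_1+q_R(x_1-y)\big)\qquad\mbox{for all }y.
\end{equation}
If $x_0\neq x_1$, then also
\begin{equation}\label{eq:gap}
g((1-t)x_0+tx_1)=(1-t)c_0+tc_1+t(1-t)q_R(x_1-x_0).
\end{equation}
\end{prop}
\textbf{Proof:} Fix $B$ and take $R$ from Proposition \ref{parab}. Since $\Phi<\omega$ on $U\times\R$, Proposition \ref{pot}(ii) and (A4) give (\ref{eq:two}) whenever $x_0-y,x_1-y\in U$. The infimum defining $e_Rg(y)$ is attained at some $x^*$.

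Suppose that the two arguments of $\mm_t$ in (\ref{eq:two}) are equal at such a $y$. The partial derivatives of $\mm_t$ there are $1-t$ and $t$. The smooth function $g(x^*)+q_R(x^*-\cdot)$ majorizes the right side of (\ref{eq:two}) near $y$ and equals it at $y$. Comparing gradients gives $x^*=(1-t)x_0+tx_1$, and comparing values gives (\ref{eq:gap}). In particular, taking $y=0$,
\begin{equation}\label{eq:R}
q_R(d)=\big(\iota_{\{-d\}}\oplus_{1/2}\iota_{\{d\}}\big)(0)\qquad\mbox{for }d\in U.
\end{equation}
So $R$ does not depend on $B$, and (\ref{eq:two}) holds for all $y$. If $x_0\neq x_1$, the difference of the two arguments is a nonconstant affine function of $y$, so it has a zero. Hence (\ref{eq:gap}) holds in general.

If $\beta<0$, then $\mm_{1/2}(c,c')\geq c-|\beta|^{-1}\log2$. For the average $g$ in (\ref{eq:R}), with $d\neq0$, we would have
$$q_R(d)+q_R(y)\geq e_Rg(y)\geq q_R(y+d)-|\beta|^{-1}\log2$$
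for all $y$. This fails when $y$ is a large multiple of $d$.\qed

\section{Classification}\label{class}
We keep $R$ and $\beta$ from Proposition \ref{points}. The first task is to determine which functions $M$ can accept.

\begin{prop}\label{domain}
$\F\subset\F_R$.
\end{prop}
\textbf{Proof:} Let $f\in\F$, let $x_0\neq x_1$ lie in $\dom f$, and put $z_i=(x_i,f(x_i))$. Then $f=f\oplus_tf\leq j_{z_0}\oplus_tj_{z_1}$. By (\ref{eq:gap}), this gives the convexity inequality for $f+q_R$.

Suppose that $f+q_R$ is not coercive, so that $(f+q_R)(a_N)\leq K|a_N|$ for some $K$ and some $a_N$ with $1<|a_N|\to\infty$. With $t_N=1/|a_N|$, (A2) and (\ref{eq:gap}) give
$$(j_0\oplus_{t_N}f)(t_Na_N)\leq t_Nf(a_N)+t_N(1-t_N)q_R(a_N)\leq K.$$
The points $t_Na_N$ are unit vectors, so this contradicts the epi-convergence of $j_0\oplus_{t_N}f$ to $j_0$.\qed\medskip

Put $Ef:=\psi\circ e_Rf$. By Propositions \ref{model} and \ref{domain}, $Ef$ is finite and continuous, $f\leq g$ is equivalent to $Ef\leq Eg$, and $E$ turns epi-convergence in $\F$ into pointwise convergence. Call a pair $f,h\in\F$ \emph{good} if equality holds, for all $t$ and $y$, in
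\begin{equation}\label{eq:upper}
E(f\oplus_th)(y)\leq(1-t)Ef(y)+tEh(y).
\end{equation}
By (\ref{eq:two}), any two point functions form a good pair. The inequality itself holds for all pairs. Indeed, by coercivity, $f$ and $h$ lie below point functions that have the same envelopes at $y$, and (A2) applies.

The reverse inequality will come from cancellation. Call $y$ \emph{exposed} for $f$ if $\partial(f+q_R)(x)=\{Ry\}$ for some $x$, and call $f$ \emph{regular} if its exposed points are dense in $\R^n$.

\begin{lem}\label{exposed}
Suppose that $h\in\F$ forms a good pair with every point function. If $y$ is exposed for $f\in\F$, then equality holds in (\ref{eq:upper}). Consequently, any two regular functions form a good pair.
\end{lem}
\textbf{Proof:} Let $t\in(0,1)$, $\partial(f+q_R)(x)=\{Ry\}$ and $z=(x,f(x))$. The function
$$\Delta(y'):=e_Rj_z(y')-e_Rf(y')=(f+q_R)(x)+(f+q_R)^*(Ry')-\langle x,Ry'\rangle$$
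is finite, convex and nonnegative, and it vanishes exactly at $y$. For $\epsilon>0$ we have $f\not\leq j_z-\epsilon$, so cancellation gives $f\oplus_th\not\leq(j_z-\epsilon)\oplus_th$. Hence there is $y_\epsilon$ with
\begin{align*}
(1-t)E(j_z-\epsilon)(y_\epsilon)+tEh(y_\epsilon)&<E(f\oplus_th)(y_\epsilon)\\
&\leq(1-t)Ef(y_\epsilon)+tEh(y_\epsilon).
\end{align*}
Comparing the two ends gives $\Delta(y_\epsilon)<\epsilon$, so $y_\epsilon\to y$ as $\epsilon\to0$. Both ends then tend to $(1-t)Ef(y)+tEh(y)$, which proves the first statement.

By continuity in $y$, a regular function therefore forms a good pair with every point function. So it may serve as $h$, and a second application proves the last statement.\qed

\begin{lem}\label{regular}
For every $f\in\F$ and $t\in(0,1)$, the average $g=f\oplus_t0$ of $f$ and the zero function is regular.
\end{lem}
\textbf{Proof:} Fix $x_0\in\dom f$. For every $x_1$ we have $g\leq j_{(x_0,f(x_0))}\oplus_tj_{(x_1,0)}$. By (\ref{eq:gap}) and Lemma \ref{scalar}, $g$ is therefore finite everywhere.

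Suppose that an open ball about $y_0$ contains no exposed point of $g$. Let $h=j_{(y_0,-\epsilon)}$, with $\epsilon>0$ so small that $Eh\geq0$ outside the ball. Put $g'=f\oplus_th$ and $s=t/(1+t)$. By (A1), $g\oplus_sh=g'\oplus_s0$. If $y$ is exposed for $g$, then Lemma \ref{exposed}, inequality (\ref{eq:upper}) and $E0=0$ give
$$(1-s)Eg(y)+sEh(y)=E(g'\oplus_s0)(y)\leq(1-s)Eg'(y).$$
So $e_Rg\leq e_Rg'$ on the closure $Y$ of the set of exposed points of $g$.

Let $x\in\R^n$. Approaching $x$ by points at which the finite convex function $g+q_R$ is differentiable, we find $y\in Y$ with $Ry\in\partial(g+q_R)(x)$. Then
$$g(x)+q_R(x-y)=e_Rg(y)\leq e_Rg'(y)\leq g'(x)+q_R(x-y).$$
Thus $g\leq g'$, and cancellation gives $0\leq h$. This is false at $y_0$.\qed

\begin{thm}\textbf{[Classification of averages]}\label{main}
Let $n\geq2$, and let $M$ be an average on an admissible class $\F$ of functions on $\R^n$. Then there are a unique symmetric positive definite matrix $R$ and a unique $\beta\geq0$ such that
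$$\F\subset\F_R\qquad\mbox{and}\qquad M=M_{R,\beta}\mbox{ on }\F.$$
The same holds for $n=1$ under (H). Conversely, each $M_{R,\beta}$ is an average on $\F_R$.
\end{thm}
\textbf{Proof:} The inclusion is Proposition \ref{domain}. Let $f,h\in\F$. By Lemmas \ref{exposed} and \ref{regular}, the functions $f\oplus_\epsilon0$ and $h\oplus_\epsilon0$ form a good pair for each $\epsilon\in(0,1)$. Letting $\epsilon\to0$ and using (A3), we see that $f,h$ form a good pair. By (A1) and induction on $m$,
$$E\Big(M\Big(\sum_{i=1}^m\lambda_i[f_i]\Big)\Big)=\sum_{i=1}^m\lambda_iEf_i.$$
By Proposition \ref{model}, this is formula (\ref{eq:DEF}). The number $\beta$ is determined by Lemma \ref{scalar}, and $R$ by (\ref{eq:R}), which follows from (\ref{eq:two}). The converse is part of Proposition \ref{model}.\qed

\begin{cor}\label{none}
For $n\geq2$, no admissible class that contains $-|x|$ or $\sin(|x|^2)$ carries an average. In particular, there is no average on the class of all proper, lsc, prox-bounded functions. There is also none on the class of proper, lsc $f$ such that $f+\frac r2|\cdot|^2$ is convex for some $r$ depending on $f$.
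\end{cor}
\textbf{Proof:} None of these classes is contained in any $\F_R$.\qed

\begin{rem}
Continuity in the functions is essential. The pointwise rule $-\log\sum_i\lambda_i\exp(-f_i)$ satisfies (A1), (A2) and (A4) on the class of all proper, lsc functions. It fails (A3), because with equal weights it sends $\iota_{\{0\}}$ and $\iota_{\{d\}}$ to $\iota_{\{0,d\}}+\log2$ for every $d\neq0$.
\end{rem}

\section{Example}\label{example}
We first show how the averages with $\beta>0$ differ from the NC-proximal average, and then return to minimizers. Recall that $f\in\F_R$ and $e_Rf$ have the same infimum and the same minimizers. Also, $f$ is convex if and only if $e_Rf$ is, since infimal convolution preserves convexity and $f=\sup_a\{e_Rf(\cdot+a)-q_R(a)\}$. In particular, $M_{R,0}$ preserves convexity.

Let $d\neq0$ and $g=\iota_{\{-d\}}\oplus_{1/2}\iota_{\{d\}}$. If $\beta=0$, then $g=\iota_{\{0\}}+q_R(d)$. If $\beta>0$, then
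$$e_Rg(y)=q_R(y)+q_R(d)-\frac1\beta\log\cosh(\beta\langle Rd,y\rangle).$$
Conjugating, we find that $\dom g=[-d,d]$ and
$$g(sd)=(1-s^2)q_R(d)+\frac{(1+s)\log(1+s)+(1-s)\log(1-s)}{2\beta},\qquad|s|\leq1.$$
This is the Curie--Weiss free energy at inverse temperature $\beta$. Its second derivative at $s=0$ is $\beta^{-1}-\langle Rd,d\rangle$. So for large $d$, the set $\argmin g$ is nonempty and symmetric, but omits the origin. In particular, $g$ is not convex.

\begin{cor}
Let $n\geq2$. An average that sends convex functions to convex functions and commutes with rotations is $PA_{r,\delta}$ with $\delta\equiv0$, for a unique $r>0$.
\end{cor}
\textbf{Proof:} The example gives $\beta=0$. By (\ref{eq:R}), $q_R$ is rotation invariant, so $R=rI$.\qed\medskip

The last result shows that the discontinuity found in \cite{multi} cannot be removed by a change of average.

\begin{cor}\label{jump}
Let $M$ be an average on $\F$ satisfying (H). Suppose that $\F$ contains a nonconvex function that is bounded below, as it does whenever $\beta>0$. Then there are $f_0,f_1\in\F$, each with a unique minimizer, such that the mapping $t\mapsto\argmin(f_0\oplus_tf_1)$ has nonempty values and no continuous selection on $[0,1]$.
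\end{cor}
\textbf{Proof:} We first find $f\in\F$ with $\argmin f$ nonconvex. If $\beta>0$, the example provides one. If $\beta=0$, let $h\in\F$ be nonconvex and bounded below, and let $B$ be a closed ball on which $e_Rh$ is not convex. Then
$$H:=e_R(h\oplus_{1/2}\iota_B)=\tfrac12(e_Rh+e_R\iota_B)$$
is continuous, coercive and nonconvex. Choose $x$ at which the convex hull $\con H$ is less than $H$, and a linear function $\ell$ such that $x$ minimizes $\con H+\ell$. By coercivity, $x$ is a convex combination of minimizers of $H+\ell$ \cite[Cor 3.47]{rockwets}, but it is not itself a minimizer. So we may take $f=(h\oplus_{1/2}\iota_B)\oplus_{1/2}\ell$, whose envelope is $\frac12(H+\ell)$ plus a constant.

After a shift, $\min f=0$. Choose minimizers $y_0,y_1$ and a point $\bar y$ between them that is not a minimizer. Let $\Pi$ be the hyperplane through $\bar y$ orthogonal to $y_1-y_0$, and put $\tilde f=f\oplus_{1/2}\iota_{[y_0,y_1]}$. The function $E\tilde f=\frac12(Ef+E\iota_{[y_0,y_1]})$ is nonnegative and vanishes at $y_0,y_1$. It is bounded below by some $\eta>0$ on $\Pi$ and outside a large ball.

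Let $f_i=\tilde f\oplus_\epsilon\iota_{\{y_i\}}$ with $\epsilon\in(0,1)$. Then
$$E(f_0\oplus_tf_1)=(1-\epsilon)E\tilde f+\epsilon\big[(1-t)\psi(q_R(\cdot-y_0))+t\psi(q_R(\cdot-y_1))\big].$$
So $y_i$ is the only minimizer of $f_i$. For small $\epsilon$, the value of this function at $y_0$ is less than $(1-\epsilon)\eta$ for every $t$. Minimizers therefore exist, and none lies on $\Pi$. Since $\Pi$ separates $y_0$ from $y_1$, there is no continuous selection.\qed

\section{Conclusion}
In dimension at least two, associativity, monotonicity, continuity and shift invariance determine an average of functions up to a positive definite matrix $R$ and a number $\beta\geq0$. Its largest possible domain is $\F_R$. The two known limitations of the NC-proximal average, the need for weak convexity and the jumps of its minimizers, are therefore shared by every average of nonconvex functions in the sense of Definition \ref{def}. We have not classified the averages on the line that fail (H), nor those on classes that omit some convex functions.

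\end{document}
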